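\documentclass[12pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\fW}{f_{\mathrm{Wig}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Spherical Matrix Ensembles via Harmonic Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the formulas of Kopp and Miller for the spectral
characteristic function and, when $N\ge2$, the spectral density of a uniformly
random $N\times N$ Hermitian matrix of fixed Frobenius norm. A translate of the
Vandermonde determinant is harmonic, so its Gaussian mean square can be read off
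from its coefficients, and these supply the terms of both formulas. The only
input from random matrix theory is the joint eigenvalue density of the Gaussian
ensembles. For the real, complex and quaternionic spherical ensembles we also
recover the joint eigenvalue distribution, the moment formula, and weak
convergence to the semicircle.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Since Wigner's work \cite{Wig} on the semicircle law, the density of states has
been among the first things one asks of a random matrix ensemble; see
\cite{AGZ,Meh} for the general theory. Rosenzweig proposed replacing the Gaussian
weight on self-adjoint matrices by the uniform measure on a sphere. The moments
of these \emph{fixed trace} or \emph{spherical} ensembles are asymptotic to the
Gaussian ones (see \cite[\S27.1]{Meh} and \cite{ZLQ}), but their densities differ
for each fixed size $N$.

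In the Hermitian case the density is known exactly. Akemann, Cicuta, Molinari and
Vernizzi \cite{ACMV} obtain it as a double sum. They start from the Hermite
polynomial formula for the density of the Gaussian unitary ensemble (GUE),
linearize the squares of the Hermite polynomials, and compare coefficients.
Delannay and Le Ca\"er \cite{DC} find the density and the characteristic function
by Laplace transforms. Kopp and Miller \cite{KM} reach equivalent formulas,
Theorem \ref{thm:main} below, from the Harer--Zagier formula \cite{HZ}. They
express a Hadamard product of power series as a contour integral, re-expand a
hypergeometric function to find the residue, and solve a differential equation to
invert a Fourier transform.

Our purpose is a simpler proof of this theorem. It rests on the fact that the
Vandermonde determinant is harmonic, and stays so when one variable is shifted.
The $N$ terms in the answer then come from applying the binomial theorem to the
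shifted variable. No orthogonal polynomials, contour integrals or inversion
integrals are needed, and we assume nothing about the GUE beyond its joint
eigenvalue density. We also prove the other two theorems of \cite{KM}, without
assuming Wigner's law.

\subsection{Definitions}

Let $\beta=1,2$ or $4$. The $N\times N$ self-adjoint matrices with real, complex
or quaternionic entries, respectively, form a Euclidean space of dimension
\begin{equation}
n \ := \ \beta\binom N2+N
\end{equation}
under the \textbf{Frobenius norm} $|A|:=(\sum_{i,j}|a_{ij}|^2)^{1/2}$.

\begin{defn}[Gaussian ensembles]
For $q>0$, the ensemble $G_\beta(N,q)$ is this space with the probability density
proportional to $e^{-\beta q|A|^2/4}$.
\end{defn}

\begin{defn}[Spherical ensembles]
For $r>0$, the ensemble $S_\beta(N,r)$ is the sphere $|A|=r$ in this space with
its uniform probability measure.
\end{defn}

Given $A$ from an ensemble $\EE$, let $\lambda=\lambda(A)\in\R^N$ list its
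eigenvalues in an independent, uniformly random order. Then $|\lambda|=|A|$. The
law of $\lambda$ is the \textbf{joint eigenvalue distribution}. The density of
$\lambda_1$, when there is one, is the \textbf{empirical spectral density}
$f(x,\EE)$. The \textbf{moments} and the \textbf{characteristic function} are
\begin{equation}
m_k(\EE) \ := \ \E_\EE\,\lambda_1^k,
\qquad
\phi(t,\EE) \ := \ \E_\EE\,e^{it\lambda_1}
\ = \ \sum_{k=0}^\infty\frac{m_k(\EE)}{k!}(it)^k .
\end{equation}
The semicircle density is $\fW(x):=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, and zero
elsewhere.

Write $\Delta(\lambda):=\prod_{i<j}(\lambda_j-\lambda_i)$. We take as known the
classical fact (see \cite[\S2.5 and \S4.1]{AGZ}) that in $G_\beta(N,q)$ the vector
$\lambda$ has density proportional to
\begin{equation}\label{eq:weyl}
|\Delta(\lambda)|^\beta e^{-\beta q|\lambda|^2/4}.
\end{equation}

\subsection{Results}

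The theorems are numbered as in \cite{KM}.

\begin{thm}\label{thm:joint}
For $\beta\in\{1,2,4\}$ and $r>0$, the joint eigenvalue distribution of
$S_\beta(N,r)$ is
\begin{equation}\label{eq:joint}
\frac{2^{n/2}\,\Gamma(\frac n2)}{r^{n-2}M}\,
|\Delta(\lambda)|^\beta\,\delta(r^2-|\lambda|^2)\,d\lambda,
\end{equation}
where $M:=\int_{\R^N}|\Delta(x)|^\beta e^{-|x|^2/2}\,dx$ is Mehta's
integral.\footnote{Its value is
$(2\pi)^{N/2}\prod_{j=1}^N\big(\Gamma(1+\beta j/2)/\Gamma(1+\beta/2)\big)$; see
\cite[Chapter 17]{Meh}. Our proofs do not use this.}
\end{thm}

In particular, $f(x,S_\beta(N,r))$ exists for $N\ge2$. For $N=1$ the eigenvalue is
$\pm r$ and has no density.

\begin{thm}\label{thm:moments}
For $\beta\in\{1,2,4\}$, $q,r>0$ and every integer $k\ge0$,
\begin{equation}\label{eq:moments}
m_k(S_\beta(N,r)) \ = \ \left(\frac{\beta qr^2}{4}\right)^{k/2}
\frac{\Gamma(\frac n2)}{\Gamma(\frac{n+k}2)}\,m_k(G_\beta(N,q)).
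\end{equation}
In $S_\beta(N,\sqrt N)$, the eigenvalue $\lambda_1$ has mean $0$ and variance $1$.
As $N\to\infty$, each of its moments is within $O_k(1/N)$ of the corresponding
moment of $\fW$, and the measures $f(x,S_\beta(N,\sqrt N))\,dx$ converge weakly to
$\fW(x)\,dx$.
\end{thm}

Kopp and Miller call the last conclusion ``convergence in measure''. Their proof
is by the method of moments, which gives weak convergence, and we read the phrase
in that sense. We do not claim that the densities converge as functions.

The main theorem concerns $\beta=2$, where $n=N^2$. Let $J_\nu$ denote the Bessel
function of the first kind.

\begin{thm}\label{thm:main}
Let $r>0$. For $N\ge1$, the function $\phi(t,S_2(N,r))$ is even, and for $t>0$
\begin{equation}\label{eq:phi}
\phi(t,S_2(N,r)) \ = \ \frac{\Gamma(\frac{N^2}2)}{N}
\left(\frac2{rt}\right)^{\frac{N^2}2-1}
\sum_{j=0}^{N-1}\frac1{j!}\binom N{j+1}J_{\frac{N^2}2+j-1}(rt)\,(-rt)^j .
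\end{equation}
For $N\ge2$, the spectral density vanishes outside $(-r,r)$, and on that interval
\begin{align}
f(x,S_2(N,r))
&\ = \ \frac{1}{r^{N^2-2}N}\sum_{j=0}^{N-1}\binom N{j+1}
\frac{\Gamma(\frac{N^2}2)}{2^j\sqrt\pi\,\Gamma(\frac{N^2-1}2+j)\,j!}\,
\frac{d^{2j}}{dx^{2j}}\left(r^2-x^2\right)^{\frac{N^2-3}2+j}\label{eq:f}\\
&\ = \ \frac1r\,p_N\!\left(\frac xr\right)
\left(1-\frac{x^2}{r^2}\right)^{\frac12(N^2-2N-1)},\label{eq:poly}
\end{align}
where $p_N$ is a polynomial depending only on $N$.
\end{thm}

Several of our ingredients are classical. Lemma \ref{lem:radial} is Rosenzweig's
scaling argument, which also underlies \cite{ACMV,KM}. Lemma \ref{lem:harmonic} is
a special case of an identity of Macdonald \cite{Mac} (see also
\cite[Chapter 5]{ABR}), and applying it to $\Delta$ itself is a known way to
normalize the GUE. The recursion in \S\ref{sec:moments} is the standard loop
equation; see for example \cite{Joh}. The GUE formula in Lemma \ref{lem:gue} is
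equivalent to that of Harer and Zagier. It has been proved with Hermite
polynomials (\cite{Ull,HT}, \cite[\S3.3]{AGZ}), and with supersymmetry and
Eulerian cycles \cite{Gur}. The proof in \cite{AGZ} is the closest to ours, as it
also completes a square, though only after the determinantal and
Christoffel--Darboux formulas are in place. Our contribution is to apply Lemma
\ref{lem:harmonic} to a \emph{translate} of $\Delta$, and to carry the resulting
sum to the sphere one term at a time.

Two lemmas are collected in \S\ref{sec:prelim}. Theorems \ref{thm:joint} and
\ref{thm:moments} are treated in \S\ref{sec:joint} and \S\ref{sec:moments}. The
proof of Theorem \ref{thm:main}, in \S\ref{sec:main}, can be read directly after
\S\ref{sec:prelim}. In \S\ref{sec:all} we observe that it also gives the
characteristic function of the whole vector $\lambda$.

\section{Preliminary Lemmas}\label{sec:prelim}

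The first lemma converts Gaussian averages into spherical ones.

\begin{lem}\label{lem:radial}
If $A$ is drawn from $G_\beta(N,q)$, then $rA/|A|$ has the law of $S_\beta(N,r)$.
For every homogeneous polynomial $F$ of degree $k$ on $\R^N$,
\begin{equation}\label{eq:radial}
\E_{S_\beta(N,r)}F(\lambda) \ = \ \left(\frac{\beta qr^2}{4}\right)^{k/2}
\frac{\Gamma(\frac n2)}{\Gamma(\frac{n+k}2)}\ \E_{G_\beta(N,q)}F(\lambda).
\end{equation}
\end{lem}

\begin{proof}
In polar coordinates $A=R\Theta$ with $|\Theta|=1$, the Gaussian measure is
proportional to $R^{n-1}e^{-\beta qR^2/4}\,dR\,d\Theta$. So $\Theta$ is uniform,
$R$ is independent of it, and
$\E R^k=(\beta q/4)^{-k/2}\,\Gamma(\frac{n+k}2)/\Gamma(\frac n2)$. Now take
expectations in $F(\lambda(A))=(R/r)^kF(\lambda(r\Theta))$.
\end{proof}

From now on $Z$ is a standard Gaussian vector in $\R^N$. We use multi-index
notation, so that $x^\alpha=\prod x_i^{\alpha_i}$, $\alpha!=\prod\alpha_i!$ and
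$|\alpha|=\sum\alpha_i$. A polynomial is \textbf{harmonic} if it is annihilated by
$\nabla^2:=\sum_i\partial_i^2$.

\begin{lem}\label{lem:harmonic}
If $P(x)=\sum_\alpha b_\alpha x^\alpha$ is a real harmonic polynomial on $\R^N$,
then
\begin{equation}
\E\,P(Z)^2 \ = \ \sum_\alpha\alpha!\,b_\alpha^2 .
\end{equation}
\end{lem}

\begin{proof}
Every polynomial $F$ satisfies $\E F(Z)=(e^{\nabla^2/2}F)(0)$. Indeed, on a
monomial both sides factor over the coordinates, and in one variable both send
$x^{2\ell}$ to $(2\ell)!/(2^\ell\ell!)$ and odd powers to $0$.

As $P$ is harmonic, $\frac12\nabla^2(P^2)=\sum_i(\partial_iP)^2$. The derivatives
of $P$ are harmonic as well, so we may iterate:
\begin{equation}
e^{\nabla^2/2}(P^2)
\ = \ \sum_{k\ge0}\frac1{k!}\sum_{i_1,\dots,i_k}
(\partial_{i_1}\cdots\partial_{i_k}P)^2
\ = \ \sum_\alpha\frac{(\partial^\alpha P)^2}{\alpha!}.
\end{equation}
Evaluate at $0$, where $\partial^\alpha P=\alpha!\,b_\alpha$.
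\end{proof}

\section{Proof of Theorem \ref{thm:joint}}\label{sec:joint}

By Lemma \ref{lem:radial}, we want the law of $r\lambda/|\lambda|$ when $\lambda$
has density proportional to \eqref{eq:weyl}. In polar coordinates
$\lambda=R\theta$, with $d\theta$ the surface measure on the unit sphere of $\R^N$,
\begin{equation}\label{eq:polar}
|\Delta(\lambda)|^\beta e^{-\beta q|\lambda|^2/4}\,d\lambda
\ = \ R^{n-1}e^{-\beta qR^2/4}\,dR\cdot|\Delta(\theta)|^\beta\,d\theta .
\end{equation}
Hence $\theta$ has law $I^{-1}|\Delta(\theta)|^\beta d\theta$, where
$I:=\int|\Delta(\theta)|^\beta d\theta$. In the same coordinates,
$|\Delta(\lambda)|^\beta\delta(r^2-|\lambda|^2)\,d\lambda$ is the measure
$\frac12r^{n-2}|\Delta(\theta)|^\beta d\theta$ on the sphere $R=r$. Integrating
\eqref{eq:polar} with $q=2/\beta$ gives $M=2^{n/2-1}\Gamma(\frac n2)I$, and
\eqref{eq:joint} follows. \hfill$\Box$

\section{Proof of Theorem \ref{thm:moments}}\label{sec:moments}

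Formula \eqref{eq:moments} is Lemma \ref{lem:radial} with $F=\lambda_1^k$. In
$S_\beta(N,\sqrt N)$ the mean is $0$ by the symmetry $A\mapsto-A$, and the variance
is $1$ because $\frac1N\sum_i\lambda_i^2=1$ identically.

For the limit we first work in $G_\beta(N,N)$. Put
$s_k:=\frac1N\sum_i\lambda_i^k$, and let $w$ be the weight \eqref{eq:weyl} with
$q=N$. Almost everywhere,
\begin{equation}
\frac{\partial_iw}{w} \ = \ \sum_{j:\,j\ne i}\frac{\beta}{\lambda_i-\lambda_j}
-\frac{\beta N}2\lambda_i,
\qquad
\sum_{i\ne j}\frac{\lambda_i^k}{\lambda_i-\lambda_j}
\ = \ \frac{N^2}2\sum_{a+b=k-1}s_as_b-\frac{kN}2s_{k-1},
\end{equation}
where the second identity comes from pairing $(i,j)$ with $(j,i)$. Here
$a,b\ge0$, and terms with coefficient zero are omitted. The function $w$ is
locally Lipschitz, and it and its gradient decay rapidly. So
$\sum_i\int\partial_i(\lambda_i^kFw)\,d\lambda=0$ for every polynomial $F$ and
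every $k\ge0$. After division by $\beta N^2/2$, this reads
\begin{equation}\label{eq:loop}
\E[s_{k+1}F] \ = \ \sum_{a+b=k-1}\E[s_as_bF]
+\Big(\frac2\beta-1\Big)\frac kN\,\E[s_{k-1}F]
+\frac{2}{\beta N^2}\,\E\Big[\sum_i\lambda_i^k\partial_iF\Big].
\end{equation}

The moments $c_k$ of $\fW$ are the Catalan numbers interlaced with zeros, so
$c_0=1$ and $c_{k+1}=\sum_{a+b=k-1}c_ac_b$. We claim that for fixed
$k_1,\dots,k_m\ge0$,
\begin{equation}\label{eq:mixed}
\E[s_{k_1}\cdots s_{k_m}] \ = \ c_{k_1}\cdots c_{k_m}+O(1/N).
\end{equation}
We induct on the degree $k_1+\dots+k_m$, degree $0$ being trivial. A product of
positive degree has the form $s_{k+1}F$, with $F$ again such a product. Since
$\sum_i\lambda_i^k\partial_is_\ell=\ell s_{k+\ell-1}$, each expression in square
brackets on the right of \eqref{eq:loop} is a combination of products of lower
degree, with coefficients independent of $N$. By induction the last two terms are
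$O(1/N)$, and the recursion for $c_{k+1}$ gives \eqref{eq:mixed}.

In particular $m_k(G_\beta(N,N))=c_k+O(1/N)$. For $q=N$ and $r=\sqrt N$ the factor
in \eqref{eq:moments} is $1+O(1/N)$ by Stirling's formula, as
$n/2=\beta N^2/4+O(N)$. Thus $m_k(S_\beta(N,\sqrt N))=c_k+O(1/N)$. The semicircle
law has compact support, so convergence of moments implies weak convergence
\cite[\S30]{Bi}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Now $\beta=2$ and $n=N^2$. Put
\begin{equation}
a_j \ := \ \frac1{N\,j!}\binom N{j+1},\qquad 0\le j\le N-1 .
\end{equation}

\begin{lem}\label{lem:gue}
For real $t$, we have
$\E_{G_2(N,1)}\,e^{t\lambda_1}=e^{t^2/2}\sum_{j=0}^{N-1}a_jt^{2j}$.
\end{lem}

\begin{proof}
Let $e_1=(1,0,\dots,0)$. By \eqref{eq:weyl} and completing the square,
\begin{equation}\label{eq:shift}
\E_{G_2(N,1)}\,e^{t\lambda_1}
\ = \ \frac{\E[e^{tZ_1}\Delta(Z)^2]}{\E\,\Delta(Z)^2}
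\ = \ e^{t^2/2}\,\frac{\E\,\Delta(Z+te_1)^2}{\E\,\Delta(Z)^2}.
\end{equation}
The polynomial $\nabla^2\Delta$ is alternating, hence divisible by $\Delta$. As
$\nabla^2$ lowers degrees, it is zero. So $\Delta$ and its translates are harmonic.

Expand the Vandermonde determinant as
$\Delta(x)=\sum_\sigma\sgn(\sigma)x^\sigma$, where
$\sigma=(\sigma_1,\dots,\sigma_N)$ runs over the permutations of
$(0,1,\dots,N-1)$. By the binomial theorem,
\begin{equation}
\Delta(x+te_1) \ = \ \sum_\sigma\sum_{j=0}^{\sigma_1}
\sgn(\sigma)\binom{\sigma_1}{j}t^j\,x^{\sigma-je_1}.
\end{equation}
No monomial in $x$ occurs twice, because the exponents of $x_2,\dots,x_N$
determine $\sigma$, and that of $x_1$ then determines $j$. With
$K:=0!\,1!\cdots(N-1)!$ we have $(\sigma-je_1)!\binom{\sigma_1}j=K/j!$. Also
$\sigma_1$ takes each of its values $(N-1)!$ times, and
$\sum_{m=0}^{N-1}\binom mj=\binom N{j+1}$. Lemma \ref{lem:harmonic} therefore gives
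\begin{equation}
\E\,\Delta(Z+te_1)^2
\ = \ K\sum_{j=0}^{N-1}\frac{t^{2j}}{j!}\sum_\sigma\binom{\sigma_1}j
\ = \ K\,N!\sum_{j=0}^{N-1}a_jt^{2j}.
\end{equation}
Since $a_0=1$, the denominator in \eqref{eq:shift} is $K\,N!$.
\end{proof}

It suffices to prove the theorem for $r=1$, as passing to radius $r$ replaces
$\phi(t)$ by $\phi(rt)$ and $f(x)$ by $f(x/r)/r$. We use the defining series of the
Bessel function and, for $\nu>-\frac12$, Poisson's integral
\cite[9.1.10 and 9.1.20]{AS}:
\begin{equation}\label{eq:bessel}
\Big(\frac2t\Big)^{\nu}J_\nu(t)
\ = \ \sum_{\ell=0}^\infty\frac{(-t^2/4)^\ell}{\ell!\,\Gamma(\nu+\ell+1)}
\ = \ \frac1{\sqrt\pi\,\Gamma(\nu+\frac12)}
\int_{-1}^1e^{itx}(1-x^2)^{\nu-\frac12}\,dx .
\end{equation}
(For the second equality, expand $e^{itx}$ and use the beta integral.)

\medskip
\emph{The characteristic function.} Lemma \ref{lem:gue} is an identity of entire
functions. Replacing $t$ by $it$ gives
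\begin{equation}
\phi(t,G_2(N,1)) \ = \ \sum_{j=0}^{N-1}a_j\sum_{\ell=0}^\infty
\frac{(-t^2)^{j+\ell}}{2^\ell\,\ell!}.
\end{equation}
By Lemma \ref{lem:radial}, passing to $S_2(N,1)$ multiplies the coefficient of
$t^{2k}$ by $2^{-k}\,\Gamma(\frac n2)/\Gamma(\frac n2+k)$, and the odd coefficients
remain zero. Hence
\begin{equation}\label{eq:series}
\phi(t,S_2(N,1)) \ = \ \Gamma\Big(\frac n2\Big)\sum_{j=0}^{N-1}a_j
\Big(-\frac{t^2}2\Big)^j\,
\sum_{\ell=0}^\infty\frac{(-t^2/4)^\ell}{\ell!\,\Gamma(\frac n2+j+\ell)} .
\end{equation}
The inner sum is the series in \eqref{eq:bessel} with $\nu=\frac n2+j-1$. This
proves \eqref{eq:phi}.

\medskip
\emph{The density.} Let $N\ge2$ and $h_j(x):=(1-x^2)^{\frac{n-3}2+j}$. Using the
integral in \eqref{eq:bessel} instead, we get
\begin{equation}\label{eq:integral}
\phi(t,S_2(N,1)) \ = \ \sum_{j=0}^{N-1}
\frac{a_j\,\Gamma(\frac n2)}{2^j\sqrt\pi\,\Gamma(\frac{n-1}2+j)}\,
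(-t^2)^j\int_{-1}^1e^{itx}h_j(x)\,dx .
\end{equation}
The derivative $h_j^{(m)}$ is a polynomial times $(1-x^2)^{\frac{n-3}2+j-m}$. For
$m=2j$ the exponent is
\begin{equation}\label{eq:exponent}
\frac{N^2-2N-1}2+(N-1-j) \ \ge \ -\frac12 .
\end{equation}
So $h_j^{(2j)}$ is integrable, and the derivatives of lower order vanish at
$\pm1$. Integrating by parts $2j$ times,
\begin{equation}
(-t^2)^j\int_{-1}^1e^{itx}h_j(x)\,dx
\ = \ \int_{-1}^1e^{itx}h_j^{(2j)}(x)\,dx .
\end{equation}
Thus \eqref{eq:integral} is the Fourier transform of the right side of
\eqref{eq:f}, extended by zero outside $(-1,1)$. A finite signed measure is
determined by its Fourier transform, so \eqref{eq:f} holds. Finally,
\eqref{eq:poly} follows from \eqref{eq:exponent}, since $N-1-j$ is a nonnegative
integer. \hfill$\Box$

\section{The Joint Characteristic Function}\label{sec:all}

The argument of \S\ref{sec:main} works with any unit vector $u\in\R^N$ in place of
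$e_1$. Let $d=\binom N2$. The coefficient of $x^\alpha$ in $\Delta(x+tu)$ is
$t^{d-|\alpha|}\partial^\alpha\Delta(u)/\alpha!$ for $|\alpha|\le d$. Completing
the square as in \eqref{eq:shift} and applying Lemma \ref{lem:harmonic}, we find
\begin{equation}
\E_{G_2(N,1)}\,e^{t\,u\cdot\lambda} \ = \ e^{t^2/2}\sum_{j=0}^da_j(u)\,t^{2j},
\qquad
a_j(u) \ := \ \frac1{K\,N!}\sum_{|\alpha|=d-j}
\frac{(\partial^\alpha\Delta(u))^2}{\alpha!}.
\end{equation}
Lemma \ref{lem:radial} applies to $F=(u\cdot\lambda)^k$. The step leading to
\eqref{eq:series} then shows that for $t>0$,
\begin{equation}
\E_{S_2(N,r)}\,e^{it\,u\cdot\lambda}
\ = \ \Gamma\Big(\frac{N^2}2\Big)\Big(\frac2{rt}\Big)^{\frac{N^2}2-1}
\sum_{j=0}^da_j(u)\,J_{\frac{N^2}2+j-1}(rt)\,(-rt)^j .
\end{equation}
Taking $u$ supported on the first $m$ coordinates gives the Fourier transform of
the law of $(\lambda_1,\dots,\lambda_m)$ in $S_2(N,r)$, for every $m\le N$.

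\end{document}
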